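\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Hl}{H^1_{\mathrm{loc}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}

\title{Constrained Noise of Minimum Fisher Information:\\ Existence, Exact Characterization, and Closed-Form Solutions}
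\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server answers a query with additive noise that is confined to a given set and may depend on the database. Farokhi and Sandberg proposed to choose this noise by minimizing a weighted average of the trace of the Fisher information. They gave a partial differential equation for the minimizer and left its existence open. Their equation turns out not to be sufficient for optimality. We prove that an optimal policy exists whenever the cost can be made finite. A policy is optimal if and only if certain Schr\"odinger operators, whose potential is built from the policy's own leakage, are nonnegative. All optimal policies have the same cost at almost every database. For a Gaussian weight and an interval constraint of any width, the unique optimal noise density is found in closed form. For wide intervals its average leakage is exponentially smaller than that of the standard squared-cosine noise. For linear queries and for scalar nonlinear queries, data-independent bounded noise is shown never to be optimal, and its excess cost is determined exactly in the small-noise limit.
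\end{abstract}

\section{Introduction}

Many data releases must stay within a hard error tolerance. A smart meter that hides consumption with a battery, for instance, cannot distort its reading by more than the battery allows. Unbounded noise is then unavailable, and one has to ask which admissible noise reveals the least. Fisher information is a natural measure of what is revealed, because the Cram\'er--Rao bound converts it into a limit on the accuracy of an adversary.

Farokhi and Sandberg \cite{FS} formulated this question as follows. A query $f$ on a database $x$ is answered by $y=f(x)+w$, where $w\in\W$ has a conditional density $\gamma(w|x)$. The server minimizes $\int\Tr(\I(x))p(x)\dd x$, where $\I(x)$ is the Fisher information matrix of the response and $p$ is a weight. Their main result \cite[Theorem~2]{FS} describes the minimizer by a differential equation with an undetermined multiplier $\mu(x)$. It is restricted to smooth positive densities, and existence is left open \cite[Remark~2]{FS}. For constant weights, it leads to squared-cosine noise that does not depend on $x$.

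This paper replaces that result by an exact one. Theorem~\ref{thm:main} establishes existence, strong duality, and a necessary and sufficient condition for optimality, in every dimension and for every continuously differentiable query. The response may be continuous or discrete. The multiplier is identified as well: it is unique and equals the optimal leakage $\Tr(\I(x))$. The same theorem covers unbounded noise with a quadratic penalty, which is the setting of \cite[Theorem~3]{FS}.

The characterization is then used to solve the problem. For a scalar database, Theorem~\ref{thm:scalar} gives an explicit lower bound and decides exactly which weights attain it. Theorem~\ref{thm:gauss} shows that every Gaussian weight does. If the weight has variance $\sigma^2$ and $\W$ is an interval of length $D$, the minimum is
\begin{equation}\label{eq:JG}
\J_G(D,\sigma)=4\pi^2\Big(\int_0^D\frac{\mathrm{d}x}{P}\Big)^{-1}+\int_0^D\frac{P'^2}{P}\dd x-\frac1{\sigma^2},
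\qquad P(x)=\sum_{k\in\Z}p(x+kD).
\end{equation}
For $D^2\ge10\sigma^2$ this is at most $6D\sigma^{-3}e^{-D^2/(8\sigma^2)}$, whereas squared-cosine noise costs $4\pi^2/D^2$. The solution extends to the smart meter and averaging examples of \cite{FS} in any dimension. Finally, Theorem~\ref{thm:gap} measures the loss incurred by data-independent noise for linear queries and scalar nonlinear queries. The loss is always positive. In particular, the conditions of \cite[Theorem~2]{FS} are not sufficient for optimality; Section~\ref{sec:disc} explains why, and in what sense squared-cosine noise remains optimal.

The least Fisher information of a single density with restricted support is classical \cite{Huber,UK,BV}. It corresponds to data-independent noise, a case pursued for privacy in \cite{F19}. Fisher information has also been adopted as a privacy measure in machine learning \cite{HGM}. There, Hu et al.\ \cite{Hu} showed that truncating or rectifying a Gaussian response reduces it, without optimizing over mechanisms. Ke, Wang, and Zhang \cite{Ke} allow general mechanisms and bound the accuracy of unbiased identification under a pointwise Fisher information constraint. They do not impose a support constraint on the noise.

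The closest work outside privacy is that of H\'ebert and Woodford \cite{HW}, who use average Fisher information as a cost of attention. They analyze, among other problems, binary choice with a scalar state and the unconstrained linear-quadratic-Gaussian case; see also \cite{Zhang} for finitely many actions. Duality over distributions of posteriors is developed in \cite{DK} for compact state spaces. Dual attainment there requires a regularity property that is guaranteed for Lipschitz objectives, which Fisher information is not. We know of no earlier solution of the support-constrained problem with data-dependent noise.

Several ideas below are borrowed. Testing optimality by moving mass to a single point is the method of the Kiefer--Wolfowitz equivalence theorem \cite{KW}. The dual problem and Theorem~\ref{thm:scalar} are modelled on the dual formula and the Shannon lower bound of rate-distortion theory \cite{Berger,Cs}. The existence proof uses the variational form of Fisher information \cite{Huber}, and the lower bound in Theorem~\ref{thm:gap} is a weighted van Trees argument \cite{GL}.

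Section~\ref{sec:problem} states the problem. Section~\ref{sec:policy} contains the characterization and the explicit solutions. Section~\ref{sec:ext} treats general linear and scalar queries, Section~\ref{sec:disc} compares the results with \cite{FS}, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Background and Problem Formulation}\label{sec:problem}

The database is $x\in\X\subseteq\R^n$, the query is $f:\X\to\R^m$ with Jacobian $F$, and the response $y$ must satisfy $w=y-f(x)\in\W$. A constant $\varrho\ge0$ prices the squared error. The following assumption holds throughout.

\begin{assumption}
The set $\X$ is open, the weight $p:\X\to(0,\infty)$ is continuous with $\int p\dd x=1$, and $f\in C^1$. The set $\W\subseteq\R^m$ is closed, and it is bounded if $\varrho=0$.
\end{assumption}

An optimal response can be discrete, as in Corollary~\ref{cor:uniform}. We therefore describe a policy by the square root of the density of $y$ with respect to an arbitrary measure. Unless stated otherwise, $\nabla$ acts on $x$ with $y$ fixed.

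\begin{definition}
A \emph{policy} consists of a $\sigma$-finite Borel measure $\nu$ on $\R^m$ and a Borel function $(x,y)\mapsto u_y(x)\ge0$, such that $u_y\in\Hl(\X)$ for $\nu$-a.e.\ $y$ and $\int u_y(x)^2\nu(\mathrm{d}y)=1$ for a.e.\ $x$. Given $x$, the response has law $u_y(x)^2\nu(\mathrm{d}y)$.
\end{definition}

Let $c(x,y)=\varrho\|y-f(x)\|^2$ if $y-f(x)\in\W$, and $c(x,y)=\infty$ otherwise, with the convention $\infty\cdot0=0$. The Fisher information matrix, the \emph{local cost}, and the cost of a policy are
\[
\I(x)=4\int\nabla u_y\nabla u_y^\top\,\nu(\mathrm{d}y),\qquad
\ell(x)=\Tr(\I(x))+\int c(x,y)u_y(x)^2\,\nu(\mathrm{d}y),\qquad
\J=\int\ell p\dd x .
\]
A policy of finite cost obeys the constraint almost surely for a.e.\ $x$. If $\varrho=0$, its local cost is just the leakage $\Tr(\I(x))$.

\begin{problem}\label{prob}
Find a policy that attains $\J^*:=\inf\J$.
\end{problem}

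Let $\overline\Gamma$ be the class used in \cite{FS}: the noise densities $\gamma(w|x)$ that are $C^2$ on $\W\times\X$, vanish on $\partial\W$, and are positive a.e.\ in $\W$. Restricting Problem~\ref{prob} to $\overline\Gamma$ gives Problem~2 of \cite{FS} when $\varrho=0$, and Problem~3 of \cite{FS} when $\varrho>0$. The next proposition shows that this restriction generically leaves the value unchanged.

\begin{proposition}\label{prop:smooth}
Let $\W$ be convex with an interior point $w_0$, let $f\in C^2$, and let $\int\|F\|^2p\dd x<\infty$. Put $\W_t=w_0+t(\W-w_0)$. Then
\[
\J^*(\W_t)\le\inf_{\overline\Gamma(\W_t)}\J\le\J^*(\W_s)<\infty\qquad\text{for }0<s<t.
\]
Hence the first inequality is an equality for all but countably many $t$, and for all $t$ if $\W=\R^m$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:smooth}.\end{proof}

\section{Optimal Privacy-Preserving Policy}\label{sec:policy}

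For $y\in\R^m$ and $\phi\in\Hl(\X)$, define
\[
\En_y(\phi)=\int_\X\big(4\|\nabla\phi\|^2+c(x,y)\phi^2\big)p\dd x .
\]
If $\En_y(\phi)<\infty$, then $\phi$ vanishes a.e.\ outside $\X_y=\{x\in\X: y-f(x)\in\W\}$, the set of databases compatible with the response $y$. It need not vanish on $\partial\X$. Call a function $\mu$ with $\int|\mu|p\dd x<\infty$ a \emph{certificate} if
\begin{equation}\label{eq:cert}
\int_\X\mu\phi^2p\dd x\le\En_y(\phi)\qquad\text{for all }y\in\R^m\text{ and all bounded }\phi\in\Hl(\X).
\end{equation}
In other words, the Schr\"odinger operator $-4p^{-1}\dv(p\nabla\,\cdot\,)+\varrho\|y-f\|^2-\mu$ is nonnegative on every $\X_y$.

\begin{theorem}\label{thm:main}
Suppose that $\J^*<\infty$.
\begin{itemize}
\item[(i)] Problem~\ref{prob} has a solution.
\item[(ii)] A policy of finite cost is a solution if and only if its own local cost $\ell$ is a certificate.
\item[(iii)] $\J^*=\max\{\int\mu p\dd x:\mu\text{ is a certificate}\}$. The maximizer is unique up to null sets, and it equals the local cost of every solution.
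\item[(iv)] For every solution, for $\nu$-a.e.\ $y$, and for all bounded $\phi$ with $\En_y(\phi)<\infty$,
\begin{equation}\label{eq:weak}
\int_\X\Big(4\nabla u_y^\top\nabla\phi+\big(\varrho\|y-f\|^2-\ell\big)u_y\phi\Big)p\dd x=0 .
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}[Use of the Condition]
The test in (ii) involves no unknown multiplier. It must be applied to all $y$, including responses that the policy never gives. It also quantifies suboptimality: if $\eta\ell$ is a certificate for a constant $\eta>0$, then $\J^*\ge\eta\J$ by (iii). Whenever equality holds in Proposition~\ref{prop:smooth}, the test is necessary and sufficient for optimality within $\overline\Gamma$ as well.
\end{remark}

We next consider a scalar database. Let $\X=\R$, $f(x)=x$, $\varrho=0$, and $\W=[\underline w,\overline w]$ with $D=\overline w-\underline w>0$. With $P(x)=\sum_{k\in\Z}p(x+kD)$, define
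\begin{gather}
\kappa=\pi\Big(\int_0^D\frac{\mathrm{d}x}{P}\Big)^{-1},\qquad
\theta(x)=\kappa\int_0^x\frac{\mathrm{d}z}{P(z)},\qquad
Q=\frac{\kappa^2}{P^2}-\frac{(\sqrt P)''}{\sqrt P},\label{eq:Q}\\
Lg=g'''+4Qg'+2Q'g,\qquad r(t)=\frac12\sum_{k\ge0}(Lp)(t-kD).\label{eq:r}
\end{gather}

\begin{theorem}\label{thm:scalar}
In this setting, let $p\in C^3$ satisfy $\int p'^2/p\dd x<\infty$ and $\sum_{k\in\Z}\sup_{[k,k+1]}|p^{(j)}|<\infty$ for $0\le j\le3$. Then
\begin{equation}\label{eq:lower}
\J^*\ge4\pi\kappa+\int_0^D\frac{P'^2}{P}\dd x-\int_\R\frac{p'^2}{p}\dd x ,
\end{equation}
with equality if and only if $r\ge0$. In that case the optimal response law is unique, and the noise has density
\begin{equation}\label{eq:gamma}
\gamma^*(w|x)=\frac{r(t)P(t)P(x)}{\kappa^2p(x)}\,\sin^2\big(\theta(x)-\theta(t)\big),\qquad t=x+w-\overline w,\quad w\in\W .
\end{equation}
Its Fisher information is $\I(x)=4Q+2p''/p-(p'/p)^2$.
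\end{theorem}
\begin{proof}See Appendix~\ref{app:scalar}.\end{proof}

\begin{theorem}\label{thm:gauss}
If $p$ is Gaussian with variance $\sigma^2$, then $r>0$ for all $D,\sigma>0$. Thus \eqref{eq:gamma} is the unique solution, it belongs to $\overline\Gamma$, and its cost is $\J_G(D,\sigma)$ in \eqref{eq:JG}. If $D^2\ge10\sigma^2$, then
\[
\J_G(D,\sigma)\le 6D\sigma^{-3}e^{-D^2/(8\sigma^2)} .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:gauss}.\end{proof}

Since $\gamma^*\in\overline\Gamma$, it solves Problem~2 of \cite{FS} exactly as posed there. At $D=10\sigma$, its cost is more than $1700$ times smaller than that of squared-cosine noise.

\begin{example}[Smart Meters and Weighted Averages]
Releasing $n$ meter readings, each with its own tolerance, corresponds to $f(x)=x$ and a box $\W$. Releasing a weighted average corresponds to $f(x)=Cx$ with a single row $C$. These are Examples~1 and~2 of \cite{FS}. In both, the query matrix has orthogonal rows. \hfill$\diamondsuit$
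\end{example}

\begin{corollary}\label{cor:gauss}
Let $\X=\R^n$, $\varrho=0$, and let $p$ be Gaussian with covariance $\sigma^2I$. Let $f(x)=Cx$, where the rows $C_i$ are nonzero and mutually orthogonal, and let $\W$ be a product of intervals of lengths $D_i>0$. Then
\[
\J^*=\sum_{i=1}^m\J_G\big(D_i/\|C_i\|,\sigma\big).
\]
The minimum is attained in $\overline\Gamma$ by perturbing each $C_ix/\|C_i\|$ independently according to \eqref{eq:gamma} and rescaling.
\end{corollary}

For a constant weight, randomized rounding can be optimal.

\begin{corollary}\label{cor:uniform}
Let $\X=\prod_{i=1}^n(0,N_iD_i/2)$ with integers $N_i\ge3$. Let $p$ be constant, $f(x)=x$, $\varrho=0$, and $\W=\prod_i[-D_i/2,D_i/2]$. Then
\[
\J^*=\sum_{i=1}^n\frac{4\pi^2}{D_i^2}\Big(1-\frac2{N_i}\Big).
\]
An optimal policy treats the entries independently. It projects $x_i$ to $\bar x_i\in[D_i/2,(N_i-1)D_i/2]$, and reports each $y_i\in(D_i/2)\Z$ with $|y_i-\bar x_i|<D_i/2$ with probability $\cos^2(\pi(y_i-\bar x_i)/D_i)$.
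\end{corollary}
\begin{proof}[Proof of Corollaries~\ref{cor:gauss} and~\ref{cor:uniform}]See Appendix~\ref{app:cor}.\end{proof}

\section{Extensions to General Linear and Scalar Queries}\label{sec:ext}

Let $\varrho=0$, and let $\W$ be compact and convex with nonempty interior. Consider the queries for which
\[
F(x)F(x)^\top=\alpha(x)A,\qquad 0<M:=\int\alpha p\dd x<\infty,
\]
where $\alpha$ is a scalar function and $A$ is a fixed positive definite matrix. Every linear query of full row rank is of this form, with $\alpha=1$. So is every scalar query with $0<\int\|\nabla f\|^2p\dd x<\infty$, with $A=1$.

Let $\lambda$ be the first Dirichlet eigenvalue of $-\dv_w(A\nabla_w\,\cdot\,)$ on $\W$, and let $\omega\ge0$ be its eigenfunction with $\int\omega^2\dd w=1$. A data-independent density $\gamma$ with $\sqrt\gamma\in H^1_0$ costs $4M\int(\nabla_w\sqrt\gamma)^\top A\nabla_w\sqrt\gamma\dd w$. The best such density is therefore $\gamma_0=\omega^2$, with cost $\J_0=4\lambda M$. For an interval, $\gamma_0$ is the squared-cosine density.

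\begin{theorem}\label{thm:gap}
\begin{itemize}
\item[(i)] For every $\X$ and $p$, it holds that $\J^*<\J_0$.
\item[(ii)] Let $\X=\R^n$, $p\in C^1$, and $f\in C^2$. Define
\[
b_i=\frac{\dv(p\nabla f_i)}{p}\quad(1\le i\le m),\qquad
K=\int_{\{\alpha>0\}}\frac{b^\top A^{-1}b}{\alpha}\,p\dd x\in[0,\infty].
\]
Then $\J_0-\J^*\le K$. If $\W$ is replaced by $h\W$, then $\J_0-\J^*\to K$ as $h\downarrow0$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:gap}.\end{proof}

\begin{example}[Sample Variance]
Let $f$ be the sample variance of $n\ge4$ entries, as in \cite[Example~3]{FS}. Let $p$ be centered Gaussian with covariance $\sigma^2I$, and let $\W$ have length $D$. With $d=n-1$, the variable $\chi=d\,f(x)/\sigma^2$ is chi-squared with $d$ degrees of freedom under $p$. Here $\alpha=4\sigma^2\chi/d^2$ and $b=2(d-\chi)/d$. Using $\E\chi=d$ and $\E\chi^{-1}=1/(d-2)$ gives
\[
\J^*=\frac{16\pi^2\sigma^2}{(n-1)D^2}-\frac{2(n-1)}{(n-3)\sigma^2}+o(1)\qquad(D\to0).
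\]
The first two terms are a lower bound for every $D$. \hfill$\diamondsuit$
\end{example}

\section{Discussion}\label{sec:disc}

Equation \eqref{eq:weak} is the counterpart of the differential equation in \cite[Theorem~2]{FS}. Two differences matter. First, in the variables $(w,x)$ the gradient at fixed $y$ is $\partial_x-F^\top\partial_w$, while \cite{FS} uses a plus sign. Second, \eqref{eq:weak} contains a natural boundary condition on $\partial\X$, which is absent from \cite{FS}. For a constant weight on a bounded set, $\gamma_0$ satisfies all the conditions stated there, and is declared optimal in \cite[Corollaries~1, 3, and~5]{FS}. Theorem~\ref{thm:gap}(i) shows that it is not. This is not caused by our larger class of policies: in those cases the better policy constructed in Appendix~\ref{app:gap} lies in $\overline\Gamma$ whenever $f\in C^2$.

For a centered Gaussian weight on $\R$, \cite[Corollary~4]{FS} proposes $\gamma(w|x)\propto e^{g(x)w}\gamma_0(w)$ with $g(x)=x/\sigma^2$. Correcting the sign gives $g(x)=-x/\sigma^2$. The score of such a policy is $k+g'(x)(w-\E\{w|x\})$, where $k=-\partial_w\log\gamma$. Integration by parts gives $\E\{k|x\}=0$, $\E\{kw|x\}=1$, and $\E\{k^2|x\}=4\pi^2/D^2+g^2$. Hence
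\[
\I(x)=\frac{4\pi^2}{D^2}+\frac{x^2}{\sigma^4}\pm\frac2{\sigma^2}+\frac{\Var(w|x)}{\sigma^4}.
\]
With the plus sign, the policy is worse than data-independent noise. With either sign it is suboptimal. Indeed, for the optimal policy $\I(x)-x^2/\sigma^4=4Q(x)-2/\sigma^2$ is periodic, whereas $\Var(w|x)$ is positive and tends to zero as $|x|\to\infty$.

The same formula shows what the optimal policy gives up. Its leakage grows like $x^2/\sigma^4$ at databases of small weight. If all databases must be protected equally, the noise of \cite{FS} is the right choice. For a linear query of full row rank on $\R^n$ and a Gaussian weight with covariance $\sigma^2I$, one has $K=m/\sigma^2$. Letting $\sigma\to\infty$ in Theorem~\ref{thm:gap}(ii) shows that every policy obeying the constraint has $\operatorname{ess\,sup}_x\Tr(\I(x))\ge4\lambda$. The density $\gamma_0$ attains this bound, so it is minimax even among data-dependent policies.

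\section{Conclusions and Future Work}\label{sec:conc}

The problem of minimizing weighted Fisher information under a noise constraint has a solution, and its solutions are exactly the policies whose local cost is a certificate. This yields closed-form optimal policies for Gaussian weights and for certain uniform weights, together with the exact small-noise loss of data-independent noise. We have no closed form for scalar weights for which $r$ takes negative values, nor for general correlated Gaussian weights. The nonconvex problem of maximizing $\Tr(\I^{-1})$, also raised in \cite{FS}, is not addressed here.

\appendix

\section{Weak Duality}\label{app:weak}

Two elementary facts are used repeatedly. First, for a policy of finite cost, differentiating $\int u_y^2\,\nu(\mathrm{d}y)=1$ in the sense of distributions gives
\begin{equation}\label{eq:score}
\int u_y\nabla u_y\,\nu(\mathrm{d}y)=0\quad\text{a.e.}
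\end{equation}
Second, suppose that $0\le q\in W^{1,1}_{\mathrm{loc}}$ and $\nabla q=sq$, with $\|s\|^2q$ locally integrable. Letting $\epsilon\downarrow0$ in $\sqrt{q+\epsilon}$ shows that
\begin{equation}\label{eq:sqrt}
\sqrt q\in\Hl,\qquad 2\nabla\sqrt q=s\sqrt q .
\end{equation}

\begin{lemma}\label{lem:weak}
Let $\mu$ be a certificate. The quadratic form $B_y(\phi)=\En_y(\phi)-\int\mu\phi^2p\dd x$ is nonnegative on the vector space $H_y=\{\phi\in\Hl:\En_y(\phi)+\int|\mu|\phi^2p\dd x<\infty\}$. Every policy of finite cost has $u_y\in H_y$ for $\nu$-a.e.\ $y$, and
\[
\J-\int\mu p\dd x=\int B_y(u_y)\,\nu(\mathrm{d}y)\ge0 .
\]
\end{lemma}
\begin{proof}
Truncating $\phi$ at the levels $\pm j$ does not increase $\En_y$. Thus \eqref{eq:cert} and dominated convergence give $B_y\ge0$ on $H_y$. By Tonelli's theorem, $\int\En_y(u_y)\nu(\mathrm{d}y)=\J$ and $\iint|\mu|u_y^2p\dd x\,\nu(\mathrm{d}y)=\int|\mu|p\dd x$. The remaining claims follow from Fubini's theorem.
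\end{proof}

\section{Proof of Proposition~\ref{prop:smooth}}\label{app:smooth}

If $\gamma\in\overline\Gamma$ is extended by zero, then $x\mapsto\gamma(y-f(x)|x)$ is locally Lipschitz. When its cost is finite, \eqref{eq:sqrt} shows that it defines a policy with the same cost. This proves the first inequality.

Let $\gamma_1=\sum_ja_j\chi_j^2$, where the $\chi_j\in C_c^\infty(\operatorname{int}\W_t)$ have no common zero in $\operatorname{int}\W_t$. If the $a_j>0$ decrease fast enough and are normalized, $\gamma_1$ is a smooth density with finite Fisher information and finite second moment. It is a data-independent member of $\overline\Gamma(\W_t)$ of finite cost. Hence all the values in the statement are finite.

For the second inequality we mollify with a variable radius, as in \cite{Bur}. Fix a policy of finite cost for $\W_s$, and fix $\epsilon\in(0,1)$. Choose a smooth $\delta:\X\to(0,\infty)$ whose extension by zero is $\epsilon$-Lipschitz, and such that $\|x'-x\|\le\delta(x)$ implies
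\[
x'\in\X,\qquad p(x)\le(1+\epsilon)p(x'),\qquad\|f(x)-f(x')\|\le\epsilon .
\]
A locally finite sum of bump functions with small coefficients has these properties. Draw $z$ from a smooth density $\eta$ supported in the unit ball, and apply the given policy to $x'=x+\delta(x)z$. The new response has $\nu$-density $\tilde q_y(x)=\int u_y(x')^2\eta(z)\dd z$. By the Cauchy--Schwarz inequality,
\[
\|\nabla\tilde q_y(x)\|^2\le4(1+\epsilon)^2\,\tilde q_y(x)\int\|\nabla u_y(x')\|^2\eta(z)\dd z .
\]
For each $z$, the map $x\mapsto x'$ is injective with Jacobian determinant at least $1-\epsilon$. The weighted Fisher information therefore grows by a factor of at most $(1+\epsilon)^3/(1-\epsilon)$.

Now add to the response an independent variable with a smooth density supported in the ball of radius $\epsilon$. This does not increase the Fisher information. The response density is then smooth in $(x,y)$, as one sees by integrating over $x'$ instead of $z$. The new noise is within $2\epsilon$ of the original noise at $x'$. For small $\epsilon$ it therefore lies in $\W_t$, at a positive distance from $\partial\W_t$. The square root of its weighted second moment is at most $\sqrt{(1+\epsilon)/(1-\epsilon)}$ times the original one, plus $2\epsilon$.

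Finally, use $\gamma_1$ instead with probability $\epsilon$. The result lies in $\overline\Gamma(\W_t)$. Since the cost is convex under mixtures, letting $\epsilon\to0$ proves the second inequality. The last claim holds because the monotone function $t\mapsto\J^*(\W_t)$ has at most countably many discontinuities, and is constant if $\W=\R^m$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Part (i).} Take a minimizing sequence $(\nu_k,u^k)$ and form the probability measures $\Pi_k=u^k_y(x)^2p(x)\dd x\,\nu_k(\mathrm{d}y)$ on $\X\times\R^m$. Their $x$-marginal is fixed, $f$ is continuous, and $y-f(x)$ has bounded second moments. So they are tight. Pass to a subsequence along which $\Pi_k\to\Pi$ weakly and $S_k:=\int\Tr(\I_k)p\dd x\to S$. The $x$-marginal of $\Pi$ is $p\dd x$. Since $c$ is nonnegative and lower semicontinuous,
\begin{equation}\label{eq:lsc}
S+\int c\dd\Pi\le\J^* .
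\end{equation}
For $\psi\in C_c^1(\X\times\R^m;\R^n)$, integration by parts in $x$ and the Cauchy--Schwarz inequality give
\[
\Big|\int\frac{\dv_x\psi}{p}\dd\Pi_k\Big|^2\le S_k\int\frac{\|\psi\|^2}{p^2}\dd\Pi_k .
\]
Both integrands are continuous with compact support, so the inequality also holds for $(\Pi,S)$. By the Riesz representation theorem, there is $s\in L^2(\Pi;\R^n)$ with
\[
\int\|s\|^2\dd\Pi\le S,\qquad\int\frac{\dv_x\psi}{p}\dd\Pi=-\int\frac{\psi^\top s}{p}\dd\Pi\quad\text{for all such }\psi .
\]

Disintegrate $\Pi=\Pi_y(\mathrm{d}x)\nu(\mathrm{d}y)$, where $\nu$ is the $y$-marginal. Take $\psi=\psi_1(x)\psi_2(y)$, with $\psi_2$ arbitrary and $\psi_1$ ranging over a countable dense subset of $C_c^1(\X;\R^n)$. It follows that, for $\nu$-a.e.\ $y$, the Radon measure $\Pi_y/p$ has distributional gradient $s(\cdot,y)\Pi_y/p$, which is also a Radon measure. A distribution whose gradient is a Radon measure is a function of locally bounded variation. Thus $\Pi_y/p=q_y\dd x$, with $q_y\in W^{1,1}_{\mathrm{loc}}$ and $\nabla q_y=s\,q_y$.

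In particular $\Pi\ll p\dd x\otimes\nu$, so $q$ can be chosen jointly Borel, and $\int q_y\,\nu(\mathrm{d}y)=1$ a.e. By \eqref{eq:sqrt}, $u_y=\sqrt{q_y}$ defines a policy of cost $\int(\|s\|^2+c)\dd\Pi$. By \eqref{eq:lsc}, it is optimal.

\emph{Part (ii).} If $\ell$ is a certificate, Lemma~\ref{lem:weak} shows that no policy costs less than $\int\ell p\dd x$.

Conversely, let $(\nu,u)$ be optimal. Fix $y_0$ and a bounded $\phi$ with $\En_{y_0}(\phi)<\infty$. We may assume $\nu(\{y_0\})=1$, either by rescaling an existing atom or by adding one with $u_{y_0}=0$. For small $\epsilon>0$, let the server answer $y_0$ with probability $\epsilon\phi(x)^2$ and follow $(\nu,u)$ otherwise. With $a=\sqrt{1-\epsilon\phi^2}$, this policy is
\[
\tilde u_y=au_y\quad(y\ne y_0),\qquad\tilde u_{y_0}=\sqrt{a^2u_{y_0}^2+\epsilon\phi^2}.
\]
By \eqref{eq:score},
\[
\int\|\nabla(au_y)\|^2\nu(\mathrm{d}y)=\tfrac14a^2\Tr(\I)+\|\nabla a\|^2 .
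\]
The right-hand side is $p$-integrable, so $\tilde u_y\in\Hl$ for $\nu$-a.e.\ $y$. Moreover,
\[
\|\nabla\tilde u_{y_0}\|^2\le\|\nabla(au_{y_0})\|^2+\epsilon\|\nabla\phi\|^2,\qquad
\|\nabla a\|^2+\epsilon\|\nabla\phi\|^2=\frac{\epsilon\|\nabla\phi\|^2}{1-\epsilon\phi^2}.
\]
The new local cost therefore satisfies
\[
\tilde\ell\le(1-\epsilon\phi^2)\ell+\frac{4\epsilon\|\nabla\phi\|^2}{1-\epsilon\phi^2}+\epsilon\,c(\cdot,y_0)\phi^2 .
\]
Optimality gives $\int(\tilde\ell-\ell)p\dd x\ge0$. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ yields $\int\ell\phi^2p\dd x\le\En_{y_0}(\phi)$.

\emph{Parts (iii) and (iv).} Lemma~\ref{lem:weak} and parts (i) and (ii) show that the maximum is attained and equals $\J^*$. Let $\mu$ be any maximizer and $(\nu,u)$ any solution. By Lemma~\ref{lem:weak}, $B_y(u_y)=0$ for $\nu$-a.e.\ $y$. Since $B_y\ge0$, its bilinear form satisfies $B_y(u_y,\phi)=0$ for all $\phi\in H_y$. For $\mu=\ell$, this is \eqref{eq:weak}.

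For general $\mu$, choose $\phi=\psi u_y$ with $\psi\in C_c^\infty(\X)$, and integrate over $y$. The term containing $\nabla\psi$ vanishes by \eqref{eq:score}. What remains is $\int\psi(\ell-\mu)p\dd x=0$. Hence $\mu=\ell$ a.e. \qed

\section{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}

The functions $P\in C^3$ and $Q\in C^1$ are $D$-periodic, and $\theta(x+D)=\theta(x)+\pi$. Since $P\theta'=\kappa$, the functions $\sqrt P\cos\theta$ and $\sqrt P\sin\theta$ solve Hill's equation $v''+Qv=0$. Products of two solutions of this equation satisfy $Lg=0$, as differentiation shows (see also \cite{MW}). The kernel of $L$ is therefore spanned by $P$, $P\cos2\theta$, and $P\sin2\theta$, all of which are $D$-periodic. For $t\in\R$, let
\[
v_t(x)=\kappa^{-1}\sqrt{P(t)P(x)}\,\sin(\theta(x)-\theta(t))\quad\text{for }t\le x\le t+D,
\]
and let $v_t=0$ elsewhere. This function is positive on $(t,t+D)$ and vanishes at the endpoints, where its one-sided derivatives are $1$ and $-1$.

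\emph{The lower bound.} Put $\mu=4Q+4(\sqrt p)''/\sqrt p=4Q+2p''/p-(p'/p)^2$, which is $p$-integrable. We have $\X_y=[t,t+D]$ with $t=y-\overline w$. If $\En_y(\phi)<\infty$, then $v=\sqrt p\,\phi$ belongs to $H_0^1(t,t+D)$, and integration by parts gives
\begin{equation}\label{eq:hill}
\En_y(\phi)-\int\mu\phi^2p\dd x=4\int_t^{t+D}(v'^2-Qv^2)\dd x .
\end{equation}
The positive solution $v_t$ is the first Dirichlet eigenfunction of $-\partial_x^2-Q$ on this interval, with eigenvalue zero. So \eqref{eq:hill} is nonnegative, and it vanishes exactly when $v$ is a multiple of $v_t$. Thus $\mu$ is a certificate. Lemma~\ref{lem:weak} now gives \eqref{eq:lower}, because
\[
\int\mu p\dd x=4\int_0^DQP\dd x-\int_\R\frac{p'^2}{p}\dd x,\qquad
4\int_0^DQP\dd x=4\pi\kappa+\int_0^D\frac{P'^2}{P}\dd x .
\]

\emph{A deconvolution.} Let $\tau$ be a signed Radon measure with $|\tau|([t,t+D])\to0$ as $t\to-\infty$. Define the $C^1$ function $g_\tau(x)=\int v_t(x)^2\,\tau(\mathrm{d}t)$. We claim that
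\begin{equation}\label{eq:deconv}
g_\tau=p\quad\Longleftrightarrow\quad\tau(\mathrm{d}t)=r(t)\dd t .
\end{equation}
The function $v_t^2$ is $C^1$, and its second derivative jumps by $2$ at $t$ and by $-2$ at $t+D$. In the sense of distributions, $L(v_t^2)=2\delta_t-2\delta_{t+D}$. Hence
\[
Lg_\tau=2\tau-2\tau(\cdot-D),\qquad\text{while}\qquad Lp=2r-2r(\cdot-D)
\]
by \eqref{eq:r}. The function $r$ is continuous and tends to zero at $-\infty$. If $g_\tau=p$, then $\tau-r\dd t$ is $D$-periodic and vanishes at $-\infty$, so it is zero. If $\tau=r\dd t$, then $L(g_\tau-p)=0$. Thus $g_\tau-p$ is a classical solution, hence periodic, and it tends to zero at $-\infty$. This proves \eqref{eq:deconv}.

\emph{Equality.} Suppose that $r\ge0$. By \eqref{eq:deconv}, $u_y=\sqrt{r(t)/p}\;v_t$ with Lebesgue measure $\nu$ is a policy. Its noise density is \eqref{eq:gamma}. Each $u_y$ makes \eqref{eq:hill} vanish, so the cost is $\int\mu p\dd x$. Thus equality holds, and $\I=\mu$ by Theorem~\ref{thm:main}(iii).

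Conversely, suppose that equality holds, and take any solution $(\nu,u)$; one exists by Theorem~\ref{thm:main}(i). By Lemma~\ref{lem:weak} and \eqref{eq:hill}, $\sqrt p\,u_y=a(y)v_t$ for $\nu$-a.e.\ $y$. Let $\tau$ be the image of $a^2\nu$ under $y\mapsto y-\overline w$. Then $g_\tau=p$ a.e. The measure $\tau$ is finite, since $\int v_t^2\dd x$ is bounded away from zero. By \eqref{eq:deconv}, $\tau=r\dd t$. So $r\ge0$, and the joint law of $(x,t)$ is $v_t(x)^2r(t)\dd x\dd t$. This proves uniqueness. \qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

By translation and scaling, assume that $D=1$ and $p(x)=\sqrt{a/(2\pi)}\,e^{-ax^2/2}$, where $a=D^2/\sigma^2$. It suffices to prove that
\begin{equation}\label{eq:goal}
(Lp)(z)<0\qquad\text{for all }z\ge\tfrac12 .
\end{equation}
Indeed, $Lp$ is odd, so \eqref{eq:goal} gives $r(t)>0$ for $t\le-\frac12$. For $t>-\frac12$, the identity $LP=0$ gives $r(t)=-\frac12\sum_{k\ge1}(Lp)(t+k)>0$.

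For a given $z$, let $Z$ take each value $\zeta\in z+\Z$ with probability $p(\zeta)/P(z)$. Put
\[
\xi=\E Z,\qquad V=\Var Z,\qquad N=z-Z\in\Z,\qquad\bar N=\E N=z-\xi .
\]
Then $P'/P=-a\xi$ and $P''/P=a^2(V+\xi^2)-a$. Hence, by \eqref{eq:Q},
\begin{equation}\label{eq:beta}
\beta:=\frac{4Q-3a}{a^2}=\frac{4\theta'^2}{a^2}-\frac1a-2V-\xi^2 .
\end{equation}
For $\zeta\in z+\Z$, differentiation gives $(Lp)(\zeta)=-p(\zeta)(a^3\zeta^3+a^3\beta\zeta-2Q')$. The sum over $\zeta$ is $LP=0$, so $2Q'=a^3(\E Z^3+\beta\xi)$. Consequently,
\[
(Lp)(z)=-a^3p(z)T(z),\qquad T(z):=z^3-\E Z^3+\beta(z-\xi),
\]
and we must show that $T(z)>0$ for $z\ge\frac12$. The mean $\bar N$ is increasing in $z$, with derivative $aV$. By symmetry it equals $z$ whenever $2z\in\Z$. In particular, $|\xi|\le\frac12$. With $q=e^{-2\pi^2/a}$, Poisson summation and Jacobi's triple product give
\begin{equation}\label{eq:theta}
P(x)=1+2\sum_{k\ge1}q^{k^2}\cos2\pi kx=\prod_{k\ge1}(1-q^{2k})(1+2q^{2k-1}\cos2\pi x+q^{4k-2}).
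\end{equation}

\subsection*{The case $a\le10$}

Here $q\le0.139$, and so $P\ge0.72$. Let $H=2PP''-P'^2+4\pi^2P^2$. Then
\[
4(Q-\pi^2)P^2=4\kappa^2-H,\qquad H'=2P(P'''+4\pi^2P').
\]
With $v_0$ as in Appendix~\ref{app:scalar}, integration by parts gives $\int_0^1(Q-\pi^2)v_0\sin\pi x\dd x=0$. Thus $Q=\pi^2$, and hence $H=4\kappa^2$, at some point. The function $H$ is even and $1$-periodic, and $\int_0^{1/2}2P\dd x=1$. Therefore
\[
|4\kappa^2-H|\le\max|P'''+4\pi^2P'|\le16\pi^3\sum_{k\ge2}k(k^2-1)q^{k^2}<1.2 .
\]
It follows that $4Q>4\pi^2-1.2/0.72^2>37>3a$, so $\beta>0$.

Next, $a^3\E Z^3=-(P'''+3aP')/P$. Use \eqref{eq:theta} and $0<4\pi^2k^2-3a\le4\pi^2k^2$ to get
\[
|\E Z^3|\le\frac{16\pi^3}{0.72\,a^3}\sum_{k\ge1}k^3q^{k^2}\le705\,\frac{q}{a^3}\le705\Big(\frac3{2\pi^2e}\Big)^3<0.124 .
\]
Here we used $\sum_kk^3q^{k^2}\le1.022q$ and maximized $a^{-3}e^{-2\pi^2/a}$ over $a$. For $z\ge\frac12$ we have $z-\xi\ge0$, and so $T(z)\ge\frac18-0.124>0$.

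\subsection*{The case $a\ge10$}

\emph{Step 1: tail bounds.} Let $\eta=e^{-a/2}<0.0068$ and $z\in[\frac12,1]$. For $k\ge1$, comparison with the weight of $N=1$ gives
\[
\mathbb P\{N=k+1\}\le\eta^{k^2},\qquad\mathbb P\{N=-k\}\le\eta^{k(k+1)}.
\]
Summing these bounds yields
\begin{equation}\label{eq:tails}
\mathbb P\{N\notin\{0,1\}\}\le0.007,\qquad\E\{N(N-1)\}\le0.02,\qquad\E\{N(N-1)(N-4)\}\ge-4.1\eta .
\end{equation}
In the last bound, the negative terms sum to at most $4\eta+10\eta^2+6\eta^4+36\eta^6+\cdots$ in absolute value. Hence $V=\bar N(1-\bar N)+\E\{N(N-1)\}\le0.27$. As $V$ is even and periodic in $z$, this holds for all $z$. By \eqref{eq:beta},
\begin{equation}\label{eq:betalow}
\beta\ge-0.64-\xi^2\ge-0.89\qquad\text{for all }z.
\end{equation}
For $z\ge\frac12$ it follows that $T(z+1)-T(z)=3z^2+3z+1+\beta>0$. It remains to treat $z\in[\frac12,\frac32]$.

\emph{Step 2: $1\le z\le\frac32$.} The product in \eqref{eq:theta} decreases on $[0,\frac12]$, so $0\le\xi\le\frac12$. Comparison with the weight of $Z=z-1$ gives
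\[
\E Z^3\le\tfrac18+\sum_{k\ge1}(k+\tfrac12)^3\eta^{k^2}\le0.15 .
\]
By \eqref{eq:betalow}, $T(z)\ge z^3-0.15-(0.64+\xi^2)(z-\xi)$. For fixed $\xi$, this bound increases in $z\ge1$. At $z=1$ it equals $0.21+\xi(0.64-\xi+\xi^2)$, which is positive.

\emph{Step 3: a lower bound on $\theta'$.} For $z=\frac12+t\in[0,1]$, let
\[
P_0(z)=p(z)+p(z-1)=2p(\tfrac12)e^{-at^2/2}\cosh(at/2),\qquad S=\int_{-1/2}^{1/2}e^{at^2/2}\sech(at/2)\dd t .
\]
By \eqref{eq:tails} and symmetry, $P_0\le P\le1.01P_0$ on $[0,1]$. Therefore
\begin{equation}\label{eq:thetalow}
\theta'(z)=\frac{\pi}{P(z)\int_0^1P^{-1}\dd x}\ge\frac{\pi\sech(at/2)}{1.01\,S}.
\end{equation}
For $s\ge0$ we have $\sech s\le2e^{-s}-e^{-3s}$. So, with $d=a/8$,
\begin{align*}
aS&\le4a\int_0^{1/2}e^{-at(1-t)/2}\dd t-2a\int_0^{1/2}e^{-3at/2}\dd t\\
&=16e^{-d}\sum_{j\ge1}\frac{d^j}{j!}\,\frac{j}{2j-1}-\frac43\big(1-e^{-3a/4}\big).
\end{align*}
The series is obtained by substituting $t=(1-s)/2$ and expanding $e^{ds^2}$. Since $j/(2j-1)\le\frac23$ for $j\ge2$, the first term is at most $\frac{16}3(2+(d-2)e^{-d})\le\frac{16}3(2+e^{-3})$. Hence $aS<9.7$, and \eqref{eq:thetalow} gives
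\begin{equation}\label{eq:speed}
4\theta'(z)^2/a^2\ge0.41\sech^2(at/2).
\end{equation}

\emph{Step 4: $\frac12\le z\le1$.} Write $z=\frac12+t$ and $\bar N=(1+\tau)/2$, so that $0\le\tau\le1$. The variable $N-\frac12$ takes the value $j\in\frac12+\Z$ with probability proportional to $e^{-aj^2/2+ajt}$. Given $|j|$, its mean is $|j|\tanh(a|j|t)$. Hence $\tau\ge\tau_0:=\tanh(at/2)$.

Substitute $Z=z-N$, \eqref{eq:beta}, and $V=\bar N(1-\bar N)+\E\{N(N-1)\}$ into the definition of $T$. This gives the identity
\[
T(z)=\bar N\Big[\frac{4\theta'^2}{a^2}-\frac{1-\tau^2}4+t\tau+2t^2-\frac1a\Big]+\E\{N(N-1)(N+1-3z-2\bar N)\}.
\]
Since $N(N-1)\ge0$ and $3z+2\bar N\le5$, the last term is at least $-4.1\eta$ by \eqref{eq:tails}. By \eqref{eq:speed} and $at\ge2\tau_0$, the bracket multiplied by $a$ is at least
\[
0.16a(1-\tau_0^2)+2\tau_0^2-1\ge0.6 .
\]
As $\bar N\ge\frac12$, we conclude that $aT(z)\ge0.3-4.1ae^{-a/2}\ge0.3-41e^{-5}>0$. This proves \eqref{eq:goal}.

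\subsection*{The remaining claims}

All the series involved converge locally uniformly together with their derivatives. So \eqref{eq:gamma} is smooth, positive in the interior of $\W$, and zero on $\partial\W$. That is, $\gamma^*\in\overline\Gamma$. Theorem~\ref{thm:scalar} and $\int p'^2/p\dd x=\sigma^{-2}$ give \eqref{eq:JG}.

By the Cauchy--Schwarz inequality, $\int_0^1P'^2/P\dd x\le\int p'^2/p\dd x$, and so $\J_G\le4\pi\kappa$. For $a\ge10$, we have $aS\ge4\int_0^{5/2}\sech s\dd s>5.6$ and $\int_0^1P^{-1}\dd x\ge S/(2.02\,p(\frac12))$. Thus
\[
\J_G\le4\pi^2\,\frac{2.02}{5.6}\,a\,p(\tfrac12)\le6a^{3/2}e^{-a/8}.
\]
Undoing the scaling multiplies this bound by $D^{-2}$. \qed

\section{Proof of Corollaries~\ref{cor:gauss} and~\ref{cor:uniform}}\label{app:cor}

Suppose that $\X$, $p$, and $\W$ are products, that $f(x)=(x_1,\dots,x_m)$, and that $\varrho=0$. Let $\mu_i(x_i)$ be the optimal certificate of the $i$th scalar problem. Let $\phi$ be bounded with $\En_y(\phi)<\infty$. Its restriction to a.e.\ line parallel to the $i$th axis is a test function for the $i$th scalar problem. Thus $\int\mu_i\phi^2p\dd x\le4\int(\partial_i\phi)^2p\dd x$, and $\sum_i\mu_i$ is a certificate. Running the scalar optimal policies independently has local cost $\sum_i\mu_i$. By Theorem~\ref{thm:main}(ii), this policy is optimal.

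An orthogonal change of coordinates in $x$ preserves $\Tr(\I)$, and rescaling $y_i$ preserves $\I$. Corollary~\ref{cor:gauss} therefore follows from Theorem~\ref{thm:gauss}.

For Corollary~\ref{cor:uniform}, it suffices to take $n=1$ and $\X=(0,\Lambda)$ with $\Lambda=ND/2>D$. The stated policy obeys the constraint. Its local cost is $\ell=4\pi^2/D^2$ on $(D/2,\Lambda-D/2)$ and zero elsewhere. Let $\En_y(\phi)<\infty$.

If $D/2<y<\Lambda-D/2$, then $\phi\in H_0^1(y-D/2,y+D/2)$, and \eqref{eq:cert} follows from Wirtinger's inequality. If $y\le D/2$, then $\phi=0$ on $[D,\Lambda)$. Wirtinger's inequality with one free endpoint gives $\int_{D/2}^D\phi'^2\dd x\ge(\pi/D)^2\int_{D/2}^D\phi^2\dd x$, and \eqref{eq:cert} follows again. The case $y\ge\Lambda-D/2$ is symmetric. So $\ell$ is a certificate, and $\J^*=4\pi^2D^{-2}(1-D/\Lambda)$. \qed

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

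Translating $\W$ only shifts the response, so assume that $\E_0w=0$, where $\E_0$ denotes expectation under $\gamma_0$. Let $k=-\nabla_w\log\gamma_0$. Then
\begin{equation}\label{eq:moments}
\E_0k=0,\qquad\E_0\{kw^\top\}=I,\qquad\E_0\{k^\top Ak\}=4\lambda,\qquad\E_0\{w\,k^\top Ak\}=0 .
\end{equation}
The first two identities follow from integration by parts. The last two follow by testing the eigenvalue equation against $\omega$ and $w_i\omega$.

Let $g:\X\to\R^m$ be $C^1$, with Jacobian $G$ and with $|g^\top w|\le\frac12$ on $\X\times\W$. Consider the noise density
\[
\gamma(w|x)=\gamma_0(w)\big(1+g(x)^\top w\big).
\]
Approximating $\omega$ in $H^1$ by smooth functions shows that $x\mapsto\omega(y-f(x))$ lies in $\Hl$ and obeys the chain rule for a.e.\ $y$. So $\gamma$ defines a policy. Its score is $F^\top k+(G^\top w-F^\top g)/(1+g^\top w)$. By \eqref{eq:moments},
\begin{equation}\label{eq:tilt}
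\Tr(\I(x))=4\lambda\alpha+2\Tr(FG^\top)+\E_0\frac{\|G^\top w-F^\top g\|^2}{1+g^\top w}.
\end{equation}

\emph{Part (i).} Take $g_i=-\epsilon\arctan f_i$. The last term of \eqref{eq:tilt} is at most a constant times $\epsilon^2\alpha$. Hence the cost is
\[
\J_0-2\epsilon\sum_{i=1}^m\int\frac{\|\nabla f_i\|^2}{1+f_i^2}\,p\dd x+O(\epsilon^2).
\]
The sum is positive because $M>0$, so the cost is less than $\J_0$ for small $\epsilon>0$.

\emph{Part (ii), the bound.} On $\{\alpha=0\}$ we have $F=0$, so the second derivatives of $f$ vanish a.e.\ there, and so does $b$. We may assume $K<\infty$. Then $\int\|b\|p\dd x<\infty$ by the Cauchy--Schwarz inequality. Put $e=F^\top A^{-1}b/\alpha$ on $\{\alpha>0\}$, and $e=0$ elsewhere. Then $Fe=b$ a.e., and $\int\|e\|^2p\dd x=K$.

Take a policy of finite cost $\J$, with score $s=2\nabla u_y/u_y$. Let $\E$ denote expectation under $u_y^2p\dd x\,\nu(\mathrm{d}y)$. By \eqref{eq:score}, $\E\|s+e\|^2=\J+K$. For $\psi\in C_c^\infty(\R^m;\R^m)$ with Jacobian $\Psi$, both evaluated at $w=y-f(x)$, we have
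\[
\dv_x(pF^\top\psi)=p\big(b^\top\psi-\alpha\Tr(A\Psi)\big).
\]
Multiply by $u_y^2\chi(x/R)$, where $\chi$ is a smooth cutoff equal to one near the origin. Integrate by parts in $x$, integrate over $y$, and let $R\to\infty$. The cutoff term vanishes in the limit because $\int\|F\|p\dd x<\infty$. The result is $\E\{\alpha\Tr(A\Psi)\}=\E\{(s+e)^\top F^\top\psi\}$. Expanding $\E\|s+e-F^\top\psi\|^2\ge0$ now gives
\[
\J+K\ge\E\big\{\alpha\big(2\Tr(A\Psi)-\psi^\top A\psi\big)\big\}.
\]
The origin is the mean of $\gamma_0$, so it is interior to $\W$. For $t>1$, the function $\omega(w/t)$ is therefore smooth and positive near $\W$. Choose $\psi=-2\nabla_w\log\omega(w/t)$ near $\W$. The eigenvalue equation gives $2\Tr(A\Psi)-\psi^\top A\psi=4\lambda/t^2$ on $\W$. Letting $t\downarrow1$ yields $\J+K\ge\J_0$.

\emph{Part (ii), the limit.} Fix $g\in C_c^\infty(\R^n;\R^m)$ and apply \eqref{eq:tilt} to $h\W$, on which $\|w\|=O(h)$. After integrating by parts,
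\[
\liminf_{h\downarrow0}(\J_0-\J^*)\ge-\int\big(2\Tr(FG^\top)+\alpha g^\top Ag\big)p\dd x=\int\big(2b^\top g-\alpha g^\top Ag\big)p\dd x .
\]
By mollification, the last expression is a lower bound for every bounded measurable $g$ of compact support. Take $g=A^{-1}b/\alpha$ on $\{\alpha>1/j,\ \|x\|<j\}$, and $g=0$ elsewhere. As $j\to\infty$, the expression increases to $K$. Together with $\J_0-\J^*\le K$, this proves the limit. \qed

\end{document}
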